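\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}[proposition]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Step size arithmetic and worst case complexity of linesearch-type derivative-free algorithms with vanishing sufficient decrease}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known $\Oh(\epsilon^{-2})$ complexity bound for the derivative-free linesearch framework LAM blows up as the sufficient decrease parameter $\gamma$ tends to zero. We look for the best bound that holds uniformly in $\gamma\in(0,1]$. We consider equal initial step sizes and functions of $n\ge2$ variables with Lipschitz gradient whose initial level set lies in a given ball. The answer depends on the arithmetic nature of the parameters. If the contraction, extrapolation and safeguard parameters are powers of a fraction $p/q$ in lowest terms, the worst case number of iterations is of order
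\[
\epsilon^{-n\log q/\log(q/p)},
\]
up to constant factors for one of the two linesearches of LAM and up to a logarithmic factor for the other. If the contraction and extrapolation parameters have a common power, and either one of them is irrational or the safeguard is removed, then for small $\epsilon$ there is no finite uniform bound.
\end{abstract}

\noindent{\bf AMS classification:} 90C56

\section{Introduction}
We study derivative-free linesearch methods for the problem
\begin{equation}\tag{P}
\min_{x\in\R^n}\ f(x),
\end{equation}
where $n\ge2$, only values of $f$ are available, and $\nabla f$ exists and is Lipschitz continuous with constant $L$.

Convergence of a method that compares function values is usually enforced in one of two ways \cite{KLT}. Pattern search accepts any decrease, but uses rational parameters so that the iterates lie on a lattice \cite{Torczon}. Audet \cite{Audet} showed by an example that this rationality requirement cannot be dropped. The other way is to accept a step of length $\alpha$ only if it decreases $f$ by $\gamma\alpha^2$. The parameters can then be arbitrary real numbers, and direct search finds a point with $\|\nabla f\|\le\epsilon$ in $\Oh(\epsilon^{-2})$ iterations \cite{DVZ,Vicente}.

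Brilli, Kimiaei, Liuzzi and Lucidi \cite{BKLL} obtained the same order for a framework, called LAM, that extrapolates along the coordinate directions. Later work treats bound constraints, with a better dependence on $n$ \cite{BCLL}, and noisy functions \cite{DLL,PRS}. The bound of \cite{BKLL} grows like $1/\gamma$ as $\gamma\to0$, although a smaller $\gamma$ only makes the method more willing to accept improvements. We ask whether this factor can be removed, and at what price in $\epsilon$.

An elementary example shows that it cannot be removed under the assumptions of \cite{BKLL}. We therefore assume that the initial level set lies in a ball of given radius, and we take equal initial step sizes. Let $N^*(\epsilon)$ be the worst case number of iterations over all such functions and all $\gamma\in(0,1]$. Besides $\gamma$, LAM has a contraction parameter $\theta$, an extrapolation parameter $\delta$, and a safeguard parameter $c$ that ties the step sizes of different coordinates together. We prove the following for small $\epsilon$.
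\begin{itemize}
\item[i)] If $\theta,\delta,c$ are positive integer powers of a fraction $p/q\in(0,1)$ in lowest terms, then $N^*(\epsilon)$ is of order $\epsilon^{-nh}$, where
\begin{equation}\label{hdef}
h=\frac{\log q}{\log(q/p)}.
\end{equation}
The bounds match up to constants for the ``new'' linesearch of \cite{BKLL}, and up to a factor $\log(1/\epsilon)$ for the ``standard'' one.
\item[ii)] If $\theta$ and $\delta$ have a common power and one of them is irrational, then $N^*(\epsilon)=\infty$.
\item[iii)] If $\theta$ and $\delta$ have a common power and $c=0$, then $N^*(\epsilon)=\infty$, even for $\theta=\delta=1/2$.
\end{itemize}
For instance, with $\theta=\delta=c$, the exponent is $n$ for the value $0.5$, about $6.46\,n$ for $0.49$, and about $21.85\,n$ for $0.9$. For $1/\sqrt2$ there is no bound.

The upper bound in i) combines Torczon's lattice argument with the gradient estimate of \cite{BKLL}. The main contribution is the matching lower bound. When $p>1$, the lattice has mesh of order $\epsilon^h$, far smaller than any step the algorithm takes. We show that LAM can nevertheless visit a fixed fraction of the lattice points in the ball, while the gradient stays larger than $\epsilon$. Embedding a long grid path in a smooth function is a classical device \cite{Vavasis}, and so is fitting a function to prescribed iterates \cite{CGT}. Our path is a circuit that uses steps of all available scales to miss its starting point by about one mesh width, so that it can be run again and again. We know of no earlier lower bound for such methods whose exponent depends on the denominator of a parameter. Statement ii) is a counterpart for LAM of Audet's example, and the example behind iii) is in the spirit of Powell's cycling example \cite{Powell}.

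Section \ref{sec:algo} recalls the algorithms, and Section \ref{sec:upper} gives the upper bound. Section \ref{sec:script} explains how to prescribe the behavior of LAM. The lower bounds are proved in Section \ref{sec:lower}, and Section \ref{sec:concl} lists what remains open.

\section{Linesearch-type algorithms}\label{sec:algo}
We write $e_i$ for the coordinate vectors and $x^{(i)}$ for the components of $x$. The two algorithms of \cite{BKLL}, with equal initial step sizes, can be stated together.

\medskip
\noindent\framebox[\textwidth]{\parbox{0.95\textwidth}{
\medskip
\centerline{\bf Linesearch Algorithm Model (LAM)}
\medskip
{\bf Data.} $c\in[0,1)$, $\theta,\delta\in(0,1)$, $\gamma>0$, $x_0\in\R^n$, $\alpha_0>0$. Set $\tilde\alpha_0^i=\alpha_0$ and $d^i=e_i$.

\medskip
{\bf Iteration $k$.} Set $M_k=\max_j\tilde\alpha_k^j$ and $y=x_k$. Perform the following linesearch for $i=1,\dots,n$, and then set $x_{k+1}=y$.
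\begin{itemize}
\item[] {\bf Step 1.} Set $\bar\alpha=\max\{\tilde\alpha_k^i,cM_k\}$. Let $d$ be the first of $d^i,-d^i$ with $f(y+\bar\alpha d)\le f(y)-\gamma\bar\alpha^2$. If there is none, set $\tilde\alpha_{k+1}^i=\theta\bar\alpha$ and end the linesearch (failure).
\item[] {\bf Step 2.} Set $\alpha=\bar\alpha$. Replace $\alpha$ by $\alpha/\delta$ (expansion) as long as
\[
\begin{array}{ll}
f(y+\frac{\alpha}{\delta}d)\le f(y)-\gamma(\frac{\alpha}{\delta})^2 & \mbox{(standard LAM)},\\[4pt]
f(y+\frac{\alpha}{\delta}d)\le f(y+\alpha d)-\gamma(\frac{\alpha}{\delta}-\alpha)^2 & \mbox{(new LAM)}.
\end{array}
\]
\item[] {\bf Step 3.} Set $\tilde\alpha_{k+1}^i=\alpha$, $d^i=d$ and $y\leftarrow y+\alpha d$ (success).
\end{itemize}
}}
\medskip

In \cite{BKLL} the parameter $c$ is positive. The value $c=0$ gives independent step sizes, as in \cite{LS}.

The point $y$ at which a linesearch starts is its \emph{base}. A trial point is \emph{accepted} if it passes its test in Step 1 or 2, and \emph{rejected} otherwise. An iteration is \emph{successful} if $x_{k+1}\ne x_k$. Let $\F$ be the class of functions satisfying the following assumption, for given $L,R>0$.

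\begin{ass}\label{ass:F}
The gradient of $f$ is Lipschitz continuous on $\R^n$ with constant $L$, and $f(x)\le f(x_0)$ implies $\|x-x_0\|\le R$.
\end{ass}

For either version of LAM we define
\[
N(\epsilon;f,\gamma)=\min\{k:\|\nabla f(x_k)\|\le\epsilon\},\qquad
N^*(\epsilon)=\sup_{f\in\F,\ 0<\gamma\le1}N(\epsilon;f,\gamma).
\]
Constants, including those implied by $\Oh(\cdot)$, may depend on $n,L,R,\alpha_0,\theta,\delta,c$. They never depend on $f$, $\gamma$ or $\epsilon$.

\section{Complexity bound for LAM independent of $\gamma$}\label{sec:upper}
For fixed $n,c,\theta,\delta$ and $\gamma\le L$, the bound of \cite[Proposition 4.1]{BKLL} carries the factor $L^2\gamma^{-1}\epsilon^{-2}$. We first check that this factor is unavoidable if $f$ is only required to be bounded below.

\begin{proposition}\label{prop:valley}
Let $\gamma\le L/4$, $\Delta>0$ and $4\epsilon\le\min\{L\alpha_0,\theta\sqrt{L\Delta}\}$. There is a convex function $f$ with $L$-Lipschitz gradient and $f(x_0)-\inf f\le\Delta$ such that, for both versions of LAM,
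\[
N(\epsilon;f,\gamma)\ge\frac{\theta^2L^2\Delta}{64\,\gamma\,\epsilon^2}.
\]
\end{proposition}
\begin{proof}
Let $x_0=0$. Choose $k_0\ge0$ so that $\alpha=\alpha_0\theta^{k_0}$ lies in $[4\epsilon/L,4\epsilon/(\theta L))$. Then $L\alpha^2\le\Delta$. Put $K=\lfloor\Delta/(4\gamma\alpha^2)\rfloor$. Let $\omega(t)=t$ for $t\le2K\alpha$, and let $\omega'$ then decrease linearly to zero over an interval of length $\alpha$ and remain zero. The function
\[
f(x)=\frac L4\Big(x^{(1)}-x^{(2)}-\frac\alpha2\Big)^2-\gamma\alpha\,\omega\big(x^{(1)}+x^{(2)}\big)
\]
is convex. Its gradient is $L$-Lipschitz because its two terms vary in orthogonal directions. Moreover $f(0)-\inf f=L\alpha^2/16+\gamma\alpha^2(2K+1/2)\le\Delta$.

Put $\varphi(t)=\frac L4t(t-\alpha)-\gamma\alpha t$. Then $\varphi(\alpha)=-\gamma\alpha^2$, and $\varphi(t)>\varphi(\alpha)>-\gamma t^2$ for $t>\alpha$. A step of length $t$ from the origin along $\pm e_1$ or $\pm e_2$ changes $f$ by at least $\varphi(t)$, and linesearches along the other coordinates always fail. So the first $k_0$ iterations are unsuccessful.

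In each of the next $K$ iterations, a step $t$ along $e_1$, and then along $e_2$, changes $f$ by at least $\varphi(t)$, with equality for $t=\alpha$. Both linesearches therefore return $\alpha$. All these iterates have $x^{(1)}=x^{(2)}$, and hence $\|\nabla f\|\ge\sqrt2L\alpha/4>\epsilon$. Thus $N(\epsilon;f,\gamma)\ge K+1$.
\end{proof}

We now turn to the class $\F$. The next estimate is \cite[Proposition 3.2]{BKLL}. We include a short proof, since we need its constant to stay bounded as $\gamma\to0$.

\begin{proposition}\label{prop:grad}
Suppose that $f\in\F$ and $\gamma\le1$. Then $\|\nabla f(x_k)\|\le c_1M_{k+1}$ for all $k$, where
\[
c_1=\sqrt n\left(\frac{1+L}{\min\{\theta,\delta\}}+L\sqrt n\right).
\]
\end{proposition}
\begin{proof}
Consider the $i$-th linesearch of iteration $k$, with base $y$. If it fails, the mean value theorem applied to the two trial points gives
\[
|\nabla f(y)^Te_i|\le(\gamma+L)\bar\alpha=(\gamma+L)\tilde\alpha_{k+1}^i/\theta.
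\]
If it succeeds with step $\alpha=\tilde\alpha^i_{k+1}$, put $\varphi(t)=f(y+td)$. From $\varphi(\alpha)<\varphi(0)$ we get $\varphi'(0)\le L\alpha$. In both versions, the last test of Step 2 gives $\varphi'(t)\ge-\gamma\alpha/\delta$ for some $t\in(0,\alpha/\delta)$, so that $\varphi'(0)\ge-(\gamma+L)\alpha/\delta$. The claim follows since $\|y-x_k\|\le\sqrt nM_{k+1}$.
\end{proof}

\begin{proposition}\label{prop:upper}
Suppose that $\theta,\delta,c$ are positive integer powers of $\tau=p/q\in(0,1)$, written in lowest terms, and define $h$ by \eqref{hdef}. For $f\in\F$ and $\gamma\le1$, the numbers of iterations and of function evaluations needed to reach $\|\nabla f(x_k)\|\le\epsilon$ are, as $\epsilon\to0$,
\[
\Oh(\epsilon^{-nh})\ \mbox{ for the new LAM},\qquad \Oh\big(\epsilon^{-nh}\log(1/\epsilon)\big)\ \mbox{ for the standard LAM}.
\]
The number of successful iterations is $\Oh(\epsilon^{-nh})$ for both.
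\end{proposition}
\begin{proof}
Let $\epsilon$ be small, suppose that $\|\nabla f(x_k)\|>\epsilon$ for all $k<N$, and consider these $N$ iterations. Proposition \ref{prop:grad} gives $M_k>\epsilon/c_1$ for $k\le N$. Hence every trial step exceeds $c\epsilon/c_1$. A step that leads to an accepted point joins two points of the level set, so it is at most $2R$.

All steps belong to $\{\alpha_0\tau^j:j\in\Z\}$. Let $s$ be the largest element of this set not exceeding $2R$, and let $J$ be the largest integer with $s\tau^J>c\epsilon/c_1$. For $0\le j\le J$, the number $s\tau^j$ is an integer multiple of $sq^{-J}$. So all accepted points lie in $x_0+sq^{-J}\Z^n$. Since $q^J=\tau^{-Jh}=\Oh(\epsilon^{-h})$, the level set contains at most
\[
G=(1+q^J/\tau)^n=\Oh(\epsilon^{-nh})
\]
points of this lattice. The end points of successful linesearches have strictly decreasing values, so there are at most $G$ successful linesearches.

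Let $E$ be the total number of expansions. In the new LAM all accepted points have strictly decreasing values, so $E\le G$. In the standard LAM each linesearch has at most $J$ expansions, so $E\le JG$.

An unsuccessful iteration multiplies $M_k$ by $\theta$, and an iteration with $l$ expansions multiplies it by at most $\delta^{-l}$. If $U$ iterations are unsuccessful, then $\epsilon/c_1<M_N\le\alpha_0\theta^U\delta^{-E}$, whence $U=\Oh(E+\log(1/\epsilon))$. Finally, $N\le G+U$, and there are at most $1+3nN+E$ function evaluations.
\end{proof}

\section{Prescribing the behavior of LAM}\label{sec:script}
A \emph{script} prescribes finitely many iterations of LAM, started at a point $a_0$ with all tentative steps $\tilde\alpha^i$ equal to $1$. For each linesearch it specifies either failure, or a direction $d=\pm e_i$ and a number of expansions. This determines all iterates and step sizes without reference to a function.

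We list the accepted points in order as $a_0,a_1,\dots,a_{\bar t}$, counting the starting point among them. The rejected points of a failed linesearch are $y\pm\bar\alpha e_i$. Those of a successful one are $y+(\alpha/\delta)d$ and $y-\bar\alpha d$, where we include the latter whether or not LAM evaluates it. We also need the \emph{start-up points} $a_0\pm\theta^{-l}e_i$, $l\ge1$, whose base is $a_0$.

\begin{proposition}\label{prop:realize}
Consider a script and a function $W\in C^\infty(\R^n)$ with $\|\nabla^2W\|\le B$ that vanishes outside the ball of radius $S$ about $a_0$. Suppose that $W(a_0)<0$, that $\|\nabla W\|>1$ at all iterates of the script, and that:
\begin{itemize}
\item[(a)] the accepted points are distinct and $W(a_0)\ge W(a_1)\ge\dots\ge W(a_{\bar t})$;
\item[(b)] every rejected or start-up point $w$, with base $y$, satisfies $W(w)\ge W(y)$ and is not accepted after $y$.
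\end{itemize}
Put $\kappa=L/(B+1)$ and let $\epsilon\le\kappa\min\{\alpha_0,\theta R/(S+1)\}$. Then there is $f\in\F\cap C^\infty$ on which, for all sufficiently small $\gamma$, both versions of LAM perform some unsuccessful iterations followed by a rescaled copy of the script. At all these iterates $\|\nabla f\|>\epsilon$.
\end{proposition}
\begin{proof}
Choose $\rho\in(0,1]$ so that each accepted point is at distance at least $2\rho$ from every different accepted, rejected or start-up point. Let $\phi$ be smooth, supported in the open unit ball, and equal to $1$ near the origin. Define
\[
F(x)=W(x)-\zeta\sum_{t=1}^{\bar t}t\,\phi\Big(\frac{x-a_t}{\rho}\Big),\qquad
\zeta=\frac{\rho^2}{\bar t\,\sup\|\nabla^2\phi\|}.
\]
The added terms have disjoint supports. Hence $\|\nabla^2F\|\le B+1$ and $\nabla F(a_t)=\nabla W(a_t)$. By (a) and (b),
\begin{equation}\label{order}
F(a_{t+1})\le F(a_t)-\zeta,\qquad F(w)\ge F(y)
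\end{equation}
for all $t<\bar t$ and every rejected or start-up point $w$ with base $y$.

Choose $k_0\ge0$ so that $\alpha=\alpha_0\theta^{k_0}$ lies in $[\epsilon/\kappa,\epsilon/(\theta\kappa))$, and put
\[
f(x)=\kappa\alpha^2F\big(a_0+(x-x_0)/\alpha\big).
\]
Its gradient is $L$-Lipschitz. Also $f(x_0)<0$, and $f$ vanishes outside the ball of radius $\alpha(S+1)\le R$ about $x_0$. So $f\in\F$.

By \eqref{order}, the images of the rejected and start-up points fail their tests in both versions, for every $\gamma>0$. The images of the accepted points pass their tests in both versions if
\begin{equation}\label{gammasmall}
\gamma\le\kappa\zeta/\beta_{\max}^2,
\end{equation}
where $\beta_{\max}$ is the longest step returned by a linesearch of the script. Thus LAM performs $k_0$ unsuccessful iterations and then follows the script. At the iterates, $\|\nabla f\|>\kappa\alpha\ge\epsilon$.
\end{proof}

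The rest of the paper uses the following assumption.

\begin{ass}\label{ass:common}
The parameters $\theta$ and $\delta$ have a common power, that is, $\theta^{\nu_1}=\delta^{\nu_2}$ for some positive integers $\nu_1,\nu_2$.
\end{ass}

Put $\lambda=\theta^{-\nu_1}=\delta^{-\nu_2}$ and $\bar\theta=\max\{\theta,\delta\}$. Replacing $(\nu_1,\nu_2)$ by a multiple, we may assume that
\begin{equation}\label{lambda}
1/\lambda<1-\bar\theta.
\end{equation}
In particular $\lambda>2$. The \emph{admissible ratios} are $\theta^l$, $0\le l\le\nu_1$, and $\delta^{-l}$, $0\le l\le\nu_2$.

Suppose that LAM is at $x$ with all tentative steps equal to $\beta'$. Let $\sigma\in\{-1,1\}^n$ and let $\beta/\beta'$ be admissible. The \emph{block} with step $\beta$ and direction $\sigma$ is the following piece of script.
\begin{itemize}
\item If $\beta/\beta'=\theta^l$, it has $l$ unsuccessful iterations, and then one in which the $i$-th linesearch succeeds along $\sigma^{(i)}e_i$ without expansion, for every $i$.
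\item If $\beta/\beta'=\delta^{-l}$, it has one iteration, in which the $i$-th linesearch succeeds along $\sigma^{(i)}e_i$ with $l$ expansions, for every $i$.
\end{itemize}
The block ends at $x+\beta\sigma$ with all tentative steps equal to $\beta$. So the value of $c$ plays no role in a script made of blocks. A sequence of blocks is \emph{straight} if it starts with tentative steps $1$, all its blocks have the same direction, and all its steps are at least $1/\lambda$.

\begin{proposition}\label{prop:straight}
There is a constant $\eta_1>0$ such that, in every straight sequence:
\begin{itemize}
\item[i)] the accepted points are at mutual distance at least $\eta_1$;
\item[ii)] if a line parallel to a coordinate axis contains an accepted point, then every accepted point lies on it or at distance at least $\eta_1$ from it;
\item[iii)] every rejected point either equals an accepted point that precedes its base, or is at distance at least $\eta_1$ from all accepted points.
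\end{itemize}
\end{proposition}
\begin{proof}
By symmetry let $\sigma=(1,\dots,1)$. Each accepted point is obtained from the previous one by increasing one coordinate by at least $\eta_0=(1-\bar\theta)/\lambda$. This gives i) and ii) for any $\eta_1\le\eta_0$.

Let $w=y+te_i$ be rejected with base $y$, so that $|t|\ge1/\lambda$. By ii), we need only consider accepted points on the line $y+\R e_i$. Since $n\ge2$, consecutive successful linesearches use different coordinates. This leaves three cases.

\underline{Case 1}. The only accepted point on the line is $y$. Its distance from $w$ is at least $\eta_0$.

\underline{Case 2}. The accepted points on the line are $y$ and those of a linesearch that starts at $y$ and returns a step $\beta$. They lie between $y$ and $y+\beta e_i$. Since $t\le-1/\lambda$ or $t\ge\beta/\bar\theta$, their distance from $w$ is at least $\eta_0$.

\underline{Case 3}. The accepted points on the line are the base and the accepted points of a linesearch that ends at $y$ and returns a step $\beta'$. They have the form $y-\beta'e_i$ or $y-\beta'(1-\delta^l)e_i$ with $0\le l\le\nu_2$. The point $w$ comes from an unsuccessful iteration of the next block, so $|t|=\beta'\theta^{l'}$ with $0\le l'<\nu_1$. The distances in question are therefore $\beta'\ge1/\lambda$ times numbers from a fixed finite set. The nonzero ones are bounded below by a constant, and a zero distance means that $w$ was accepted before $y$.
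\end{proof}

Next we allow changes of direction. The vectors
\[
v_1=(1,\dots,1),\qquad v_i=v_1-2e_i\quad(i=2,\dots,n)
\]
form a basis of $\R^n$. Let $A$ be the matrix with these columns, let $\Sigma=\{\pm v_1,\dots,\pm v_n\}$, and put $|x|_*=\|A^{-1}x\|_\infty$. The components of $\xi=A^{-1}x$ satisfy $\sum_i\xi^{(i)}=x^{(1)}$ and $\xi^{(i)}=(x^{(1)}-x^{(i)})/2$ for $i\ge2$. Hence $|x|_*\le n\|x\|_\infty$ and $\|x\|_\infty\le n|x|_*$.

Put $T=\lceil8n/\delta\rceil$ and $H=T+1/\lambda$. The \emph{grid} has vertex set $HA\Z^n$ and edges $[v,v+H\sigma]$, $\sigma\in\Sigma$. Every accepted or rejected point $w$ of a block that starts at $x$ satisfies
\begin{equation}\label{reach}
|w-x|_*\le\frac n\delta\max\{\beta,\beta'\}\le\frac H8\max\{\beta,\beta'\}.
\end{equation}
A \emph{leg} is a straight sequence consisting of one block with step $1/\lambda$ followed by $T$ blocks with step $1$. We use legs to run along oriented grid edges. The short first step prevents an extrapolation made before a turn from landing on the path after the turn.

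\begin{proposition}\label{prop:path}
If legs are run along a self-avoiding grid path, then the accepted points are distinct and no rejected point is accepted after its base.
\end{proposition}
\begin{proof}
Proposition \ref{prop:straight} settles the claim within one leg. It remains to show that no starting, accepted or rejected point of a leg is accepted in a later leg.

By \eqref{reach}, the points of a leg are within $|\cdot|_*$-distance $H/8$ of its edge. Disjoint edges are at distance at least $H$. So we need only consider two consecutive legs, and we place their common vertex at the origin. The points of the first two blocks of the earlier leg are within $H/8+1$ of its initial vertex, which is at distance at least $H$ from the later edge. They are therefore not accepted in the later leg.

The other blocks of the earlier leg have $\beta'=\beta=1$ and start at points $-l\sigma$ with $l\ge1$ an integer. Each of their points has an integer first component, or else comes from a linesearch along $e_1$ and has a nonzero integer second component.

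Now take a point accepted in the later leg. Its first component is nonzero. Each of its nonzero components has absolute value $1/\lambda+l$ with $l\ge0$, or $1/\lambda+\delta^l$ with $l\ge1$. By \eqref{lambda}, none of these numbers is an integer. So the point differs from all those above.
\end{proof}

Let $\mathcal Z$ be the set of accepted and rejected points of the legs along all oriented grid edges. It is a finite union of translates of $HA\Z^n$ and contains the grid vertices. Hence there is a constant $\eta_2>0$ such that distinct points of $\mathcal Z$ are at distance at least $\eta_2$.

\section{Lower complexity bounds for LAM in the non-convex case}\label{sec:lower}
An \emph{excursion} is a finite sequence of steps $\beta_1,\dots,\beta_s\ge1$ such that $\beta_s=1$ and such that $\beta_1$ and all $\beta_{t+1}/\beta_t$ are admissible ratios. Its \emph{length} is $\Lambda=\sum_t\beta_t$, and its \emph{shift} is $\mu=\Lambda-\lfloor\Lambda\rfloor$.

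The \emph{snake} of the discrete cube $\{0,\dots,s\}^n$ is the Hamiltonian path from the origin that visits the layers $\xi^{(n)}=0,\dots,s$ in order. It runs through them by the $(n-1)$-dimensional snake, alternately forward and backward. If the number of layers is even, it ends at $se_n$.

We set
\[
\eta=\tfrac16\min\{\eta_1,\eta_2,1/n\},\qquad \ell(x)=x^{(1)}-x^{(n)},
\]
so that $\ell(v_i)=0$ for $i<n$ and $\ell(v_n)=2$. The next result makes LAM run a long circuit many times, each time with a different small offset $u_j$.

\begin{proposition}\label{prop:circuit}
Suppose that Assumption \ref{ass:common} holds and $c\in[0,1)$. There is a constant $\epsilon_0>0$ with the following property. Let $m$ be a positive multiple of $8$. For each $\sigma\in\Sigma$, fix an excursion of length at most $m$, with shift $\mu_\sigma$. Let $u_0=0,u_1,\dots,u_{K-1}$ be distinct vectors such that, for $1\le j<K$,
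\[
\|u_j\|\le\eta,\qquad \ell(u_j)\ge\ell(u_{j-1}),\qquad u_j-u_{j-1}=\mu_{\sigma_j}\sigma_j\ \mbox{ with }\sigma_j\in\Sigma.
\]
Then for every $\epsilon\le\epsilon_0/m$ there is $f\in\F\cap C^\infty$ on which, for all sufficiently small $\gamma$, both versions of LAM perform at least $K(m/4)^n$ successful iterations before $\|\nabla f(x_k)\|\le\epsilon$.
\end{proposition}
\begin{proof}
\underline{Step 1: the coarse grid}. The coarse grid has vertex set $3mHA\Z^n$, and each coarse edge consists of $3m$ grid edges. The \emph{core} of a coarse edge is its middle third. A core is at $|\cdot|_*$-distance at least $mH$ from every other coarse edge.

Consider the box of coarse vertices $3mHA\xi$ with $\xi\in\{0,\dots,D\}^n$. For each $\sigma\in\Sigma$ we reserve an oriented coarse edge $E_\sigma$ of direction $\sigma$ in the interior of the box. We take the reserved edges at mutual $|\cdot|_*$-distance at least $6mH$, which is possible with $D$ depending only on $n$. The box stays connected when they are deleted, because each can be bypassed along the other three sides of a square.

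\underline{Step 2: shifters}. The \emph{shifter} on $E_\sigma$ is the straight sequence in direction $\sigma$ that consists of $m$ legs, a \emph{central part}, and $m$ further legs. The central part consists of the excursion fixed for $\sigma$, of length $\Lambda$, then $m$ blocks with step $1/\lambda$, and then $mT-\lfloor\Lambda\rfloor\ge1$ blocks with step $1$. Its steps are at most $m$, and their sum is
\[
\Lambda+m/\lambda+mT-\lfloor\Lambda\rfloor=mH+\mu_\sigma .
\]
So the central part runs along the core of $E_\sigma$ and overshoots it by $\mu_\sigma\sigma$.

\underline{Step 3: the script}. Let $a_0=-3mH(n(D+1)+1)v_1$, and choose $\sigma_K\in\Sigma$ arbitrarily. The script has $K$ \emph{rounds}. Round $j$, for $0\le j<K$, consists of the following pieces, all translated by $u_j$.
\begin{itemize}
\item[(1)] If $j=0$, the legs along the segment from $a_0$ to the origin. If $j\ge1$, the last $m$ legs of the shifter on $E_{\sigma_j}$, placed on the last third of that edge.
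\item[(2)] The legs along a self-avoiding coarse path in the box that leads from the vertex just reached to the initial vertex of $E_{\sigma_{j+1}}$ and uses no reserved edge. This path has at least one coarse edge, and we modify its first one. Take a cube of grid vertices, with $m/4$ vertices per side, one of whose sides is an initial segment of the core. Replace that segment by a snake through the cube with the same end points, which exists since $m/4$ is even.
\item[(3)] If $j<K-1$, the first $m$ legs and the central part of the shifter on $E_{\sigma_{j+1}}$.
\end{itemize}
Since $u_j+\mu_{\sigma_{j+1}}\sigma_{j+1}=u_{j+1}$, round $j$ ends exactly where round $j+1$ starts. We assign this common point to round $j+1$. A rejected point is assigned to the round of its base.

The \emph{template} of a point $w$ of round $j$ is $w-u_j$. The templates of accepted points are called \emph{sites}. A template is \emph{regular} if it comes from a leg or from the first point of a round, and \emph{central} otherwise. Regular templates belong to $\mathcal Z$. In each round the legs, translated back by $u_j$, follow a self-avoiding grid path with at least $(m/4)^n$ edges.

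\underline{Step 4: separation}. We claim the following.
\begin{itemize}
\item[(S1)] Distinct sites are at distance at least $4\eta$, and no site is used twice in one round.
\item[(S2)] Let $w$ be a rejected or start-up point with base $y$ in round $j$. Then $w$ was accepted before $y$, or its template is at distance at least $4\eta$ from all sites, or its template is a site that is not used after $y$ in round $j$.
\end{itemize}
Two regular templates are equal or at distance at least $\eta_2$, and Proposition \ref{prop:path} applies to those of one round. This proves the claims as far as regular templates are concerned.

Consider a central template of the shifter on $E_\sigma$. By \eqref{reach}, it is within $|\cdot|_*$-distance $mH/8+1\le mH/4$ of the core of $E_\sigma$. Every template that does not come from this shifter is within $3mH/8$ of another coarse edge. The two are therefore at $|\cdot|_*$-distance at least $3mH/8\ge1$, and at Euclidean distance at least $1/n\ge4\eta$.

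It remains to compare two templates of the same shifter. Whenever a shifter is entered, it is run to its end, as a translate of one fixed straight sequence. Its templates are the same each time. They are obtained by subtracting $u_j$ from the points of round $j$ and $u_{j+1}$ from those of round $j+1$, which changes distances by at most $2\eta$. By Proposition \ref{prop:straight}, the sites of the shifter are at mutual distance at least $\eta_1-2\eta\ge4\eta$. Likewise, each of its rejected points was accepted before its base, or has a template at distance at least $4\eta$ from all sites of the shifter. This proves (S1), and (S2) for rejected points.

A start-up point lies on a coordinate line through $a_0$, at distance more than $1$ from $a_0$. In piece (1) of round $0$, the only sites on these lines are $a_0$ and $a_0+e_1/\lambda$, and the others are at distance at least $\eta_1$ from them by Proposition \ref{prop:straight}. Every remaining site $z$ has $\|z\|_\infty\le3mHn(D+1)$, so each of its components exceeds that of $a_0$ by at least $3mH$. Thus start-up points are at distance at least $4\eta$ from all sites.

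\underline{Step 5: the function}. Fix a smooth function $\psi$, supported in the open ball of radius $2\eta$, with $\psi(u)=-1-\ell(u)$ in a neighborhood of $\{\|u\|\le\eta\}$. Define
\[
W(x)=\sum_{z\ {\rm site}}\psi(x-z).
\]
By (S1) the terms have disjoint supports. So $\|\nabla^2W\|\le B$ for a constant $B$ independent of $m$ and $K$. Also, $W$ vanishes outside a ball of radius $S=\Oh(m)$ about $a_0$. At the accepted points of round $j$,
\[
W=-1-\ell(u_j)<0,\qquad\|\nabla W\|=\sqrt2.
\]
If $z+u_j=z'+u_{j'}$ for two sites, then $\|z-z'\|\le2\eta$, so $z=z'$ and $j=j'$. Together with (S1) and the monotonicity of $\ell(u_j)$, this gives condition (a) of Proposition \ref{prop:realize}.

We check condition (b) in each alternative of (S2). In the first it follows from (a). In the second, $W(w)=0>W(y)$ and $w$ is never accepted. In the third, $W(w)=W(y)$, and $w$ can be accepted only in round $j$, hence not after $y$.

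Every leg contains a successful iteration, so Proposition \ref{prop:realize} completes the proof.
\end{proof}

It remains to find excursions with small shifts. This is where the arithmetic enters.

\begin{proposition}\label{prop:rational}
Suppose that $\theta$ and $\delta$ are positive integer powers of $p/q\in(0,1)$, written in lowest terms, and let $c\in[0,1)$. There is a constant $c_2>0$ such that, for every sufficiently small $\epsilon$, some $f\in\F\cap C^\infty$ has the following property. For every $\gamma\le c_2\epsilon^{(n+2)h}$, both versions of LAM perform at least $c_2\epsilon^{-nh}$ successful iterations before $\|\nabla f(x_k)\|\le\epsilon$.
\end{proposition}
\begin{proof}
Assumption \ref{ass:common} holds, and $\lambda$ is a power of $q/p$. Write $\lambda=Q/P$ in lowest terms. Then $Q=\lambda^h$. Given $J\ge1$, we choose $b_1,\dots,b_J\in\{2,\dots,P+1\}$ with
\begin{equation}\label{digits}
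\sum_{j=1}^Jb_jQ^jP^{J-j}\equiv1\pmod{P^J}.
\end{equation}
This can be done in the order $j=J,\dots,1$. Once the congruence holds modulo $P^{J-j}$, we can choose $b_j$ to make it hold modulo $P^{J-j+1}$, because $Q$ is invertible modulo $P$. The terms with smaller index are divisible by $P^{J-j+1}$ and do not disturb this.

Consider the excursion that has $b_j-1$ steps $\lambda^j$ for $j=1,\dots,J$, followed by the steps $\lambda^J,\lambda^{J-1},\dots,\lambda,1$. Its length is $1+\sum_jb_j\lambda^j$. If $P>1$, its shift is $P^{-J}$ by \eqref{digits}. We use it for every $\sigma\in\Sigma$, and let $m$ be the least multiple of $8$ that is at least its length. Then $\lambda^J\le m\le C\lambda^J$ for a constant $C$.

Put $s=\lfloor\eta n^{-3/2}P^J\rfloor$. Let $\xi_0,\dots,\xi_{K-1}$ be the snake of $\{0,\dots,s\}^n$, and set $u_j=P^{-J}A\xi_j$. If $P=1$, then $s=0$ and there is only the offset $u_0$. In all cases the offsets are distinct, have norm at most $\eta$, and have the increments required by Proposition \ref{prop:circuit}. Moreover $\ell(u_j)=2P^{-J}\xi_j^{(n)}$ is nondecreasing.

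Now take the largest $J$ with $C\lambda^J\le\epsilon_0/\epsilon$. Then $\lambda^J$ is of order $1/\epsilon$, and $Q^J$ is of order $\epsilon^{-h}$. By Proposition \ref{prop:circuit}, the number of successful iterations is at least
\[
(s+1)^n\Big(\frac m4\Big)^n\ge\Big(\frac{\eta P^J\lambda^J}{4n^{3/2}}\Big)^n=\Big(\frac{\eta}{4n^{3/2}}\Big)^nQ^{nJ},
\]
which is of order $\epsilon^{-nh}$.

We finally estimate the threshold \eqref{gammasmall}. Distinct offsets are at distance at least $P^{-J}$, so (S1) and (S2) allow $\rho=\eta P^{-J}$. Each round has $\Oh(m^n)$ accepted points, so $\bar t=\Oh(Q^{nJ})$. Also $\beta_{\max}\le\lambda^J$. The threshold is therefore at least a constant times $P^{-2J}Q^{-nJ}\lambda^{-2J}=Q^{-(n+2)J}$, which is of order $\epsilon^{(n+2)h}$.
\end{proof}

\begin{corollary}\label{cor:main}
Let $n\ge2$, and suppose that $\theta,\delta,c$ are positive integer powers of $p/q\in(0,1)$, written in lowest terms. As $\epsilon\to0$, the new LAM has $N^*(\epsilon)=\Theta(\epsilon^{-nh})$, and both versions satisfy
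\[
\lim_{\epsilon\to0}\frac{\log N^*(\epsilon)}{\log(1/\epsilon)}=\frac{n\log q}{\log(q/p)}.
\]
The same holds for the worst case number of function evaluations.
\end{corollary}
\begin{proof}
Combine Propositions \ref{prop:upper} and \ref{prop:rational}, noting that each successful iteration ends at a different point where $f$ has been evaluated.
\end{proof}

For irrational parameters the supply of offsets never runs out.

\begin{proposition}\label{prop:irrational}
Suppose that Assumption \ref{ass:common} holds, that $\theta$ or $\delta$ is irrational, and that $c\in[0,1)$. Then $N^*(\epsilon)=\infty$ for both versions of LAM and all sufficiently small $\epsilon$.
\end{proposition}
\begin{proof}
If $\delta$ is irrational, put $\omega=1/\delta$ and consider the excursion $(\omega,\dots,\omega,\lambda,1)$. Otherwise put $\omega=1/\theta$ and consider $(\lambda,\omega,\dots,\omega,1)$. With $r\ge1$ copies of $\omega$, the shift $\mu(r)$ is the fractional part of $\lambda+r\omega$.

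The positive multiples of $\omega$ are dense modulo $1$. So we can choose $r$ with $\mu(r)\in I=(0,\eta/\sqrt n)$. We can also choose $r',r''\ge1$ with $r'\omega\equiv t'$ and $r''\omega\equiv-t''$ modulo $1$, where $t',t''>0$ are so small that
\[
\mu(r+r')=\mu(r)+t'\in I,\qquad\mu(r+r'')=\mu(r)-t''\in I.
\]
A relation $k't'=k''t''$ with positive integers $k',k''$ would make $(k'r'+k''r'')\omega$ an integer. So $t'/t''$ is irrational. Consequently two of these three shifts, say $\mu_+$ and $\mu_-$, have an irrational ratio.

Assign their excursions to $v_1$ and $-v_1$, respectively, and the excursion $(1)$ to the other directions. Fix $m$ accordingly. Put $t_0=0$, and let $t_{j+1}=t_j+\mu_+$ if $t_j\le0$ and $t_{j+1}=t_j-\mu_-$ otherwise. The numbers $t_j$ are distinct and satisfy $|t_j|<\eta/\sqrt n$. Since $\ell(v_1)=0$, the offsets $u_j=t_jv_1$ satisfy the hypotheses of Proposition \ref{prop:circuit} for every $K$. Hence $N^*(\epsilon)=\infty$ for $\epsilon\le\epsilon_0/m$.
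\end{proof}

The last example shows that Proposition \ref{prop:upper} needs the safeguard $c>0$.

\begin{proposition}\label{prop:czero}
Suppose that Assumption \ref{ass:common} holds and $c=0$. Then $N^*(\epsilon)=\infty$ for both versions of LAM and all sufficiently small $\epsilon$.
\end{proposition}
\begin{proof}
The script starts at $a_0=0$ and has $K$ stages. Stage $j\ge1$ consists of $\nu_1$ unsuccessful iterations followed by one successful iteration. In the latter, the first linesearch succeeds along $e_1$ without expansion, the second succeeds along $(-1)^{j+1}e_2$ with $\nu_2$ expansions, and the others fail. The two steps returned are $\lambda^{-j}$ and $1$. Hence the points accepted in stage $j$ have first component $s_j=\sum_{l=1}^j\lambda^{-l}<1$, and all iterates have second component $0$ or $1$. The accepted points are distinct.

Put $s_0=0$. A point rejected along $\pm e_1$ in stage $j$ has first component less than $s_{j-1}$, or at least $s_{j-1}+\lambda^{-j}/\bar\theta$. By \eqref{lambda}, the latter number exceeds every $s_l$. So such a point is not accepted after its base. A point rejected along another coordinate has the same first component as its base. The only points with that component accepted after the base lie in the linesearch along $\pm e_2$ from that base, if it is successful, and they differ from its rejected points. Start-up points are never accepted.

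The second components of all accepted, rejected and start-up points lie in a locally finite set independent of $K$. Let $g$ be a smooth compactly supported function that vanishes on this set and has $g'(0)=g'(1)=2$. Let $\chi:\R^n\to[0,1]$ be smooth, compactly supported, and equal to $1$ for $\|x\|\le2$. Then
\[
W(x)=\chi(x)\big(g(x^{(2)})-1\big)
\]
equals $-1$ at the accepted points and is at least $-1$ at the rejected and start-up points. Its gradient has norm $2$ at the iterates. Since $W$ does not depend on $K$, Proposition \ref{prop:realize} applies with the same range of $\epsilon$ for every $K$.
\end{proof}

\noindent{\bf Remark} {\em The hard functions depend on $\epsilon$, as is usual for lower bounds of this kind; see \cite{GST} for the distinction from rates on one fixed function. In Propositions \ref{prop:irrational} and \ref{prop:czero}, both the function and the threshold on $\gamma$ also depend on the length of the run. There is thus no conflict with the bounds of \cite{BKLL} for fixed $\gamma$. By \eqref{order}, the examples of this section also apply to simple decrease, that is, to $\gamma=0$ with strict inequalities in the tests. The proofs of Propositions \ref{prop:grad} and \ref{prop:upper} cover that variant as well.}

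\section{Conclusions}\label{sec:concl}
We have examined how far the complexity bound for LAM can be freed from the sufficient decrease parameter. If $f$ is only bounded below, the factor $1/\gamma$ is necessary. If the level set has bounded radius, the initial steps are equal, and $\theta,\delta,c$ are powers of a fraction $p/q$ in lowest terms, then the factor can be removed. The price is that the exponent of $1/\epsilon$ becomes exactly $n\log q/\log(q/p)$. For $n\ge2$ this exponent equals $2$ only when $n=2$ and $p=1$. When $\theta$ and $\delta$ have a common power, no uniform bound survives if one of them is irrational or if $c=0$.

Three questions remain open. We have not treated parameters $\theta,\delta$ without a common power, and for rational $\theta,\delta$ with a common power we have no upper bound for general $c>0$. We do not know whether the logarithmic factor for the standard LAM is needed. Finally, our lower bound of order $\epsilon^{-nh}$ requires $\gamma\le c_2\epsilon^{(n+2)h}$, and we have not determined the joint dependence on $\gamma$ and $\epsilon$ for larger $\gamma$.

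\end{document}
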